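\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1:}\ }
\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\po}{po}

\title{Likelihood of General Stable Distributions up to the Boundary:\\
a Uniform Wilks Theorem and Gaussian--Poisson Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We obtain the large sample likelihood theory of the four stable parameters uniformly up to the normal distribution $\alpha=2$ and the totally skewed distributions $\beta=\pm1$. The only restriction is that $\alpha$ stays away from $0$. Along every convergent sequence of parameters, the whole likelihood function is asymptotically the product of a Gaussian likelihood and at most two Poisson likelihoods with explicit means. This gives all limit laws of the maximum likelihood estimator and a uniform version of Wilks' theorem. As $\Delta=2-\alpha\to0$, the profile likelihood ratio statistic of $\alpha$ behaves as the deviance of one Poisson variable with mean $n\Delta/(4\log1/\Delta)$, whatever the other parameters are. We deduce uniformly valid confidence sets for $\alpha$, and show that the coverage of the usual 95\% likelihood ratio set falls below 85\%. We also prove that, on any shrinking neighborhood of $\alpha=2$, a stable sample is asymptotically equivalent in Le Cam's sense to a normal sample together with two Poisson counts.
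\end{abstract}
\begin{small}
\begin{center}
{\bf Keywords}\\
Asymptotic equivalence, boundary of the parameter space, general stable distributions, likelihood ratio, uniform confidence sets.
\end{center}
\end{small}

\section{Background, notations and preliminary formulas}
Stable distributions are a standard model for data with heavy and possibly asymmetric tails, and they are routinely fitted by maximum likelihood (Nolan (2001)). The theory behind this practice stops short of the boundary of the parameter space. DuMouchel (1973) and Matsui (2021) established asymptotic normality at interior points, and the latter paper names the boundary as the next problem. At $\alpha=2$, DuMouchel (1983) found the estimator of $\alpha$ to be non-regular, and McCulloch (1997) tabulated the likelihood ratio test by simulation. Building on the symmetric case of Nagaev and Shkol'nik (1988), Matsui (2005) proved that for fixed $|\beta|<1$ and $\Delta=2-\alpha\to0$ the Fisher information satisfies
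\begin{equation}\label{matsui}
I_{\alpha\alpha}\sim\frac1{4\Delta\log1/\Delta},\qquad
I_{\beta\beta}\sim\frac{\Delta}{4(1-\beta^2)\log1/\Delta}.
\end{equation}
These formulas were meant to measure the accuracy of estimation. They leave open when the normal approximation is valid and what should replace it when it is not.

The right sides of (\ref{matsui}) are also the leading terms of the information in two independent Poisson variables with means $(1\pm\beta)\Delta/(8\log1/\Delta)$. We show that this reflects the structure of the whole likelihood, at every part of the boundary: each heavy tail that is about to vanish contributes one Poisson count (Theorem \ref{thm:lik}). This includes $\alpha<1$, $\beta=\pm1$, where the support depends on the parameters, and the passage through $\alpha=1$. The main consequences are a uniform Wilks theorem (Theorem \ref{thm:wilks}) and a global equivalence of experiments (Theorem \ref{thm:equiv}). We give no rates of convergence.

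The classical boundary theory of Chernoff (1954) and Self and Liang (1987) requires finite information and does not apply. The closest work with infinite information is Battey, McCullagh and Xiang (2024), on a mixture of two known components under the null hypothesis. Takemura, Matsui and Kuriki (2006) observed that the locally best test of normality against stable laws acts as an outlier test. Dufour and Kurz-Kim (2010) and Beaulieu, Dufour and Khalaf (2014) built exact Monte Carlo confidence sets from statistics other than the likelihood. As for methods, dividing a tail at the point where the power law takes over is the idea of Nagaev and Shkol'nik (1988) and Matsui (2005). Controlling the likelihood through one of its roots follows Ibragimov and Has'minskii (1981). Gaussian--Poisson limits in general, and the gluing of local approximations, are due to Le Cam (1986).

We use Zolotarev's (M) parameterization. The standard density $f(x)=f(x;\alpha,\beta)$ has the characteristic function
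\[
\Phi(t)=\exp\left(-|t|^\alpha\left\{1+i\beta(\sgn t)\tan\left(\frac{\pi\alpha}2\right)(|t|^{1-\alpha}-1)\right\}\right),
\]
extended by continuity to $\alpha=1$. For $\theta=(\mu,\sigma,\alpha,\beta)$ let $f_\theta(x)=\sigma^{-1}f((x-\mu)/\sigma)$. The likelihood is unbounded as $\alpha\to0$ (DuMouchel (1973)). We therefore fix arbitrary $0<\alpha_0<\alpha_1<2$, maximize over
\[
\Theta=\R\times(0,\infty)\times[\alpha_0,2]\times[-1,1],
\]
and let the true parameter range over $\Theta_1=\{\theta\in\Theta:\alpha\ge\alpha_1\}$. Points with $\alpha=2$ which differ only in $\beta$ are identified. Convergence of parameters is then the same as convergence in the Hellinger distance $H(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$. The letter $C$ denotes constants which do not depend on the varying parameters, and $\epsilon>0$ is an arbitrarily small constant on which $C$ may depend.

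The L\'evy density of $f$ is $c_\pm|x|^{-1-\alpha}$ for $\pm x>0$, where
\[
c_\pm=\frac{1\pm\beta}2\,\bar c(\alpha),\qquad
\bar c(\alpha)=\frac2\pi\Gamma(1+\alpha)\sin\frac{\pi\alpha}2 .
\]
Note that $\bar c\sim2\Delta$ as $\Delta\to0$. Put $k_\alpha=(1-\alpha)/\cos(\pi\alpha/2)>0$, with $k_1=2/\pi$, and
\[
M(\alpha,\ell)=\alpha k_\alpha\kappa\int_1^\ell v^{\alpha-2}dv,\qquad
\kappa=\begin{cases}\Gamma(1+\alpha),&\alpha\le1,\\ \alpha^\alpha(\alpha-1+1/\ell)^{1-\alpha},&\alpha\ge1.\end{cases}
\]
The Poisson means for the sample size $n$ are
\begin{equation}\label{means}
\lambda_\pm=np_\pm,\qquad p_\pm=\frac{c_\pm}{M(\alpha,\ell_\pm)},\qquad \ell_\pm=\log\frac8{c_\pm},
\end{equation}
with $p_\pm=0$ if $c_\pm=0$. Table \ref{tbl:p} shows their size. Since $\ell_\pm\ge\log2\pi>1$, differentiation gives, on this range of $\ell$,
\begin{equation}\label{M}
C^{-1}\le M\le C\ell,\qquad|\partial_\alpha\log M|\le C\ell,\qquad0\le\partial_\ell\log M\le C/\ell .
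\end{equation}
At $\alpha=1$ derivatives in $\alpha$ are understood as one-sided.

\begin{table}[ht]
\caption{Leading term of $p_+$ near the boundary}\label{tbl:p}
\begin{center}
\begin{tabular}{|l|l|}\hline
$\alpha\to2$, $\beta>-1$ fixed&$(1+\beta)\Delta/(8\log1/\Delta)$\\
$\beta\to-1$, $1<\alpha<2$ fixed&$\mbox{const}\times(1+\beta)/(\log\frac1{1+\beta})^{\alpha-1}$\\
$\beta\to-1$, $\alpha=1$&$(1+\beta)/(2\log\log\frac1{1+\beta})$\\
$\beta\to-1$, $\alpha<1$ fixed&$(1+\beta)\sin(\pi\alpha)/(2\pi\alpha)$\\ \hline
\end{tabular}
\end{center}
\end{table}

We write the L\'evy--Khintchine formula in a form which stays regular at $\alpha=2$:
\begin{align*}
\log\Phi(t)&=i(c_+-c_-)B(\alpha)t-A(\alpha)t^2+c_+G(t)+c_-G(-t),\\
G(t)&=\int_0^\infty\{e^{ity}-1-(ity-t^2y^2/2)1_{y\le1}\}y^{-1-\alpha}dy .
\end{align*}
Here $A=\bar c/(2\Delta)$ and $B=1/(1-\alpha)-\pi/\{2\Gamma(1+\alpha)\cos(\pi\alpha/2)\}$ are smooth on $(0,2]$. By the inversion formula, the differential of $f$ with respect to the parameters is
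\begin{equation}\label{df}
df=-f'\,d\{(c_+-c_-)B\}+f''\,dA+\sum_{j=\pm}(q_j\,dc_j+c_j\tilde q_j\,d\alpha),
\end{equation}
where
\[
q_\pm(x)=\int_0^\infty\left\{f(x\mp y)-f(x)-\left(\mp yf'(x)+\tfrac12y^2f''(x)\right)1_{y\le1}\right\}y^{-1-\alpha}dy
\]
and $\tilde q_\pm$ is the same integral with the extra factor $-\log y$.

By compactness and affine invariance it will be enough to work near a fixed point $\theta_*=(0,1,\alpha_*,\beta_*)\in\Theta_1$, with density $f_*$. Let $J=\{j\in\{+,-\}:c_j(\theta_*)=0\}$ be the set of its missing tails. The {\em regular parameters} are
\[
\xi=\begin{cases}(\mu,\sigma,\alpha,\beta)&\mbox{if }\alpha_*<2,\ |\beta_*|<1\quad(|J|=0),\\
(\mu,\sigma,\alpha)&\mbox{if }\alpha_*<2,\ |\beta_*|=1\quad(|J|=1),\\
(\mu,\sigma)&\mbox{if }\alpha_*=2\quad(|J|=2).\end{cases}
\]
Then $(\xi,(c_j)_{j\in J})$ are coordinates near $\theta_*$. The quantities $\alpha$ and $c_\pm$ are smooth functions of them, because $c_++c_-=\bar c(\alpha)$ and $\bar c'(2)=-2$.

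Section 2 describes the density in a vanishing tail. Section 3 treats the derivatives of $\sqrt{f_\theta}$. The results on the likelihood are in Section 4 and the equivalence theorem is in Section 5.

\section{Density of general stable distributions close to the boundary}
Suppose that $+\in J$. The left tail is covered by $f(x;\alpha,\beta)=f(-x;\alpha,-\beta)$. In this section we write $c,\ell,p$ for $c_+,\ell_+,p_+$, and we put
\[
\tau=\{M(\alpha,\ell)/\alpha\}^{1/\alpha}\quad\mbox{if }\alpha_*\ge1,\qquad
\tau=\tan(\pi\alpha_*/2)\quad\mbox{if }\alpha_*<1 .
\]
In the first case $\tau\to\infty$ as $\theta\to\theta_*$. For $\alpha\to2$ and fixed $\beta>-1$ we have $\tau\sim2(\log1/\Delta)^{1/2}$, the threshold in Theorem 2.1 of Matsui (2005).

\begin{thm}\label{thm:dens}
There is a positive continuous probability density $g$ on $(1,\infty)$, depending only on $\alpha_*$, with the following properties. Let $0<\delta<1$ and $\theta\to\theta_*$ with $c>0$. Then

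{\rm(i)} $f((1-\delta)\tau)\ge c^{1-\delta/4}$ eventually;

{\rm(ii)} both $\tau f(\tau z)/p$ and $\tau c\,q_+(\tau z)/p$ converge to $g(z)$, locally uniformly on $(1,\infty)$ and in $L^1(1+\delta,\infty)$.
\end{thm}

We need two lemmas, which hold uniformly in $\alpha\in[\alpha_0,2]$ and $\beta\in[-1,1]$. Stable densities are unimodal (Yamazato (1978)). If $x_0$ is the mode, we call $[x_0,\infty)$ the side $+$ and $(-\infty,x_0]$ the side $-$. Let $w(x)=(1+|x|)^{-1-\alpha}$.

\begin{lem}\label{lem:f}
We have $|x_0|\le C$ and $f\le Cw$. On the side $j$ we have $f\ge C^{-1}c_jw$. Moreover
\[
(1+|x|)^k|f^{(k)}(x)|\le Cf(x)^{1-\epsilon},\qquad k=1,2,3 .
\]
\end{lem}

\begin{lem}\label{lem:q}
{\rm(a)} $|q_j|\le Cw$, and $x^{1+\alpha}q_+(x)\to1$ as $x\to\infty$.

{\rm(b)} $|q_j|\le Cf^{1-\epsilon}$ on the side opposite to $j$.

{\rm(c)} If $c_j>0$, then $c_j(\ell_j|q_j|+|\tilde q_j|)\le Cf^{1-\epsilon}$ on $\R$.
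\end{lem}
The lemmas are proved in Appendices A and B. Note that $\int f^{1-\epsilon}\le C$ for small $\epsilon$. Also, near $\theta_*$,
\begin{equation}\label{dom}
\tau c\,w(\tau z)/p\le M\tau^{-\alpha}z^{-1-\alpha}\le Cz^{-1-\alpha},\qquad z>0,
\end{equation}
because $M$ is bounded when $\alpha_*<1$.

\begin{pf}{Theorem \ref{thm:dens}}
For $0\le a\le c$ let $f^a$ be the standard density obtained by replacing the coordinate $c_+$ by $a$ and keeping the other coordinates. Its exponent lies in $[\alpha,\alpha+Cc]$. By (\ref{df}) and the two lemmas,
\begin{equation}\label{seg}
\partial_af^a=q_+^a+O((f^a)^{1-\epsilon}),\qquad|f^a-f^0|\le Cc .
\end{equation}
(If $-\notin J$, then $c_-$ is bounded below, so that $q_-=O(f^{1-\epsilon})$ by Lemma \ref{lem:q}(c).) The density $f^0$ has $\beta=-1$ or is normal. We claim that eventually
\begin{equation}\label{light}
f^0((1-\delta)\tau)\ge2c^{1-\delta/4},\qquad
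f^0(x)+\int_x^\infty f^0\le c^{1+\delta/2}\quad\mbox{for }x\ge(1+\delta)\tau .
\end{equation}
For $\alpha_*<1$ this is clear, since $f^0$ is positive exactly on $(-\infty,\tan(\pi\alpha/2))$ and converges to $f_*$.

\step{Proof of (\ref{light}) for $\alpha_*\ge1$}
By (\ref{M}), a change of order $c$ in $\alpha$ multiplies $\tau$ by $1+o(1)$. So in this step we may let $\alpha$ denote the exponent of $f^0$. The cumulant generating function of $f^0$ is
\[
K(s)=\{s\sin(\pi\alpha/2)-s^\alpha\}/\cos(\pi\alpha/2),\qquad s\ge0,
\]
extended by continuity to $\alpha=1$ (Zolotarev (1986)). With $K^*(x)=\sup_{s\ge0}\{sx-K(s)\}$ we have
\[
K'(1)=O(1),\qquad K''(s)=\alpha k_\alpha s^{\alpha-2},\qquad K^*(K'(s))=k_\alpha s^\alpha .
\]
Hence $K^*$ takes the value $\ell$ at
\[
\tau_0=K'(1)+\alpha k_\alpha\frac{(\ell/k_\alpha)^{b/\alpha}-1}b,\qquad b=\alpha-1 .
\]
We check that $\tau_0\sim\tau$. If $\alpha_*>1$, both $\tau_0^\alpha$ and $\tau^\alpha$ are equivalent to $\alpha^\alpha b^{-\alpha}k_\alpha\ell^b$. If $\alpha_*=1$, then $\tau^\alpha\sim k_\alpha(\ell^b-1)/b$, and we pass to a subsequence on which $b\log\ell$ converges in $[-\infty,\infty]$. If the limit is $+\infty$, then $\tau_0^\alpha\sim k_\alpha\ell^b/b$. Otherwise $\tau_0\sim k_\alpha(\ell^b-1)/b$ and $|b|\tau_0$ is bounded, so that $\tau_0^b\to1$. In all cases $\tau_0^\alpha\sim\tau^\alpha$.

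The function $K^*$ is convex and is bounded at the bounded point $K'(1)$. Therefore eventually
\[
K^*((1+\delta)\tau-1)\ge(1+\delta/2)\ell,\qquad K^*((1-\delta/2)\tau)\le(1-\delta/3)\ell .
\]
The second part of (\ref{light}) follows from Chernoff's bound, $f^0(x)\le\int_{x-1}^\infty f^0$ and $e^{-\ell}=c/8$.

For the first part choose $s\ge1$ with $K'(s)=(1-\delta/2)\tau$. Then $K''(s)\le C$ and $s^2K''(s)\le2\ell$. By Chebyshev's inequality the tilted density $e^{sx-K(s)}f^0(x)$ gives mass at least $3/4$ to the interval $K'(s)\pm2\sqrt{K''(s)}$. The $f^0$-mass of this interval is thus at least $\frac34\exp\{-(1-\delta/3)\ell-3\sqrt\ell\}$. The interval has bounded length and lies to the right of $(1-\delta)\tau$, where $f^0$ decreases. This proves (\ref{light}).

\step{Conclusion}
Assertion (i) follows from (\ref{seg}) and (\ref{light}). On $[(1+\delta)\tau,\infty)$ they give $f^a\le Cc$, so that $(f^a)^{1-\epsilon}\le Cc^\epsilon(f^a)^{1-2\epsilon}$. On this half-line we thus have
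\[
f=\int_0^cq_+^a\,da+R,\qquad\|R\|_\infty+\|R\|_1\le Cc^{1+\epsilon}
\]
for small $\epsilon$. The term $R$ is negligible in (ii), because $\tau$ and $c/p$ are bounded by powers of $\ell$. By Lemma \ref{lem:q}(a) and (\ref{dom}) it remains to show that $\tau cq_+^a(\tau z)/p\to g(z)$, locally uniformly in $z>1$ and uniformly in $a$.

If $\alpha_*\ge1$, Lemma \ref{lem:q}(a) gives this with $g(z)=\alpha_*z^{-1-\alpha_*}$. If $\alpha_*<1$, then for $x>\tau$ the function $q_+^a(x)$ converges uniformly to $E(x-X)^{-1-\alpha_*}$, where $X$ has density $f_*$. Since $Ee^{-s(\tau-X)}=\exp\{-s^{\alpha_*}/\cos(\pi\alpha_*/2)\}$, the integral of this limit over $(\tau,\infty)$ is
\[
\frac{E(\tau-X)^{-\alpha_*}}{\alpha_*}=\frac{\cos(\pi\alpha_*/2)}{\alpha_*\Gamma(1+\alpha_*)}=\lim\frac pc .
\]
So the limit $g$ is again a positive probability density.
\end{pf}

\section{Derivatives of the root density with respect to the parameters}
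We now replace $c_j$, $j\in J$, by $r_j=\sqrt{p_j}$. By (\ref{M}), for fixed $\alpha$ the relation between $c_j$ and $r_j$ has an increasing inverse $c_j=F(\alpha,r_j)$, and as $r_j\to0$
\[
\partial_rF=(2+o(1))c_j/r_j,\qquad\partial_\alpha F=O(c_j\ell_j),\qquad c_j/r_j\le C(c_j\ell_j)^{1/2}\to0 .
\]
When $\alpha_*=2$, the exponent is determined by $F(\alpha,r_+)+F(\alpha,r_-)=\bar c(\alpha)$. Since $\bar c'(2)=-2$, this equation has a unique root near $2$, and $\partial\alpha/\partial r_j=O(c_j/r_j)$. Hence in all cases
\[
\eta=(\xi,(r_j)_{j\in J})
\]
parameterizes a neighborhood of $\theta_*$ by a box in $\R^{4-|J|}\times[0,\infty)^{|J|}$, and $\alpha$ is a Lipschitz function of $\eta$.

Let $S=\partial_\xi f_\theta/f_\theta$ at $\theta_*$, where $c_j=0$ is kept for $j\in J$, and put $S=0$ where $f_*=0$. Let $I=\int SS^{\top}f_*$. For $\alpha_*=2$ this is ${\rm diag}(1/2,2)$. Extend $g$ by zero and define the unit vectors
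\[
e_{\pm}(x)=\{g(\pm x/\tau_\pm)/\tau_\pm\}^{1/2}
\]
of $L^2(\R)$, where $\tau_j$ is the threshold of Section 2 for the tail $j\in J$.

\begin{lem}\label{lem:der}
The matrix $I$ is finite and positive definite. As $\eta\to\eta_*$ with all $r_j>0$,
\[
\partial_\xi\sqrt{f_\eta}\to\tfrac12S\sqrt{f_*},\qquad\partial_{r_j}\sqrt{f_\eta}-e_j\to0\qquad\mbox{in }L^2(\R).
\]
The scores are centered, with $E_\eta|\partial_\xi\log f_\eta|^6\le C$ and $E_\eta|\partial_{r_j}\log f_\eta|^6\le Cr_j^{-4}$.
\end{lem}

\begin{lem}\label{lem:exp}
Let $n\to\infty$ through real values and $\bar\eta\to\eta_*$ with $\sqrt n\,\bar r_j\ge1$, $j\in J$. Let $\bar e_j$ be $e_j$ at $\bar\eta$. Uniformly in bounded $h=(u,v)$ with $v_j\ge-\sqrt n\,\bar r_j$,
\begin{equation}\label{exp}
\sqrt n\left(\sqrt{f_{\bar\eta+h/\sqrt n}}-\sqrt{f_{\bar\eta}}\right)=\tfrac12u^\top S\sqrt{f_*}+\sum_{j\in J}v_j\bar e_j+o(1)\qquad\mbox{in }L^2(\R).
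\end{equation}
Furthermore, if the box is small enough, then on it
\begin{equation}\label{bilip}
C^{-1}|\eta-\eta'|\le H(\eta,\eta')\le C|\eta-\eta'| .
\end{equation}
\end{lem}

\begin{pf}{Lemma \ref{lem:der}}
We may take $(\mu,\sigma)=(0,1)$, because translations and dilations act continuously on $L^2$ and $\tau_j$ is bounded below. The chain rule, (\ref{df}) and Lemmas \ref{lem:f} and \ref{lem:q} give
\begin{equation}\label{chain}
\partial_\xi f=O(f^{1-\epsilon}),\qquad
\partial_{r_j}f=\frac{2c_j}{r_j}\left\{(1+o(1))q_j+O(f^{1-\epsilon})\right\},
\end{equation}
where $o(1)$ does not depend on $x$. Also $\partial_\xi f\to Sf_*$ pointwise. Since $|\partial_\xi\sqrt f|\le Cf^{1/2-\epsilon}$, the first limit holds pointwise, also where $f_*=0$, and then in $L^2$ by dominated convergence. The same bound gives the first moment inequality and $I<\infty$. The scores are centered because $\Phi(0)=1$ for all parameters.

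A linear relation among the components of $S$ would give one among the derivatives of the log characteristic function. For $\sigma$ and $\alpha$ these have the independent real parts $-\alpha|t|^\alpha$ and $-|t|^\alpha\log|t|$. For $\mu$ and $\beta$ they are purely imaginary; the first is linear in $t$, and the second is not linear when $\alpha<2$. So $I$ is positive definite.

For the second limit take $j=+$. By (\ref{chain}) we must show that $\varphi=cq_+/\sqrt{pf}$ satisfies $\|\varphi-e_+\|_2\to0$. We divide the line into four parts.
\begin{itemize}
\item On the side $-$, Lemma \ref{lem:q}(b) gives $\int\varphi^2\le Cc^2/p\to0$.
\item On $[x_0,(1-\delta)\tau]$, Theorem \ref{thm:dens}(i) and monotonicity give $\int\varphi^2\le Cc^{1+\delta/4}/p\to0$.
\item On $[(1+\delta)\tau,\tau/\delta]$, Theorem \ref{thm:dens}(ii) gives $\int(\varphi-e_+)^2\to0$.
\item On the rest of the side $+$ we use $c|q_+|\le Cf$. Then $\varphi^2\le Ccw/p$, and (\ref{dom}) gives $\int\varphi^2\le C(\delta+\delta^{\alpha_0})$.
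\end{itemize}
Letting $\delta\downarrow0$ proves the limit. Finally, by (\ref{chain}) the score of $r_j$ is the sum of a term $O(f^{-\epsilon})$ and a term on the side $j$ which is $O(1/r_j)$ and has bounded second moment. This gives the last inequality.
\end{pf}

\begin{pf}{Lemma \ref{lem:exp}}
We integrate the derivatives of Lemma \ref{lem:der} along $\bar\eta+sh/\sqrt n$, $0\le s<1$. For $s\le1-\delta$ the ratios $r_j/\bar r_j$ stay between two positive constants. Hence $\ell_j\sim\bar\ell_j=O(\log n)$, while $\alpha-\bar\alpha=O(n^{-1/2})$. By (\ref{M}) we get $\tau_j/\bar\tau_j\to1$, and so $\|e_j-\bar e_j\|_2\to0$. The part $s>1-\delta$ contributes $O(\delta)$. This proves (\ref{exp}).

The vectors $\bar e_+$ and $\bar e_-$ have disjoint supports. They are asymptotically orthogonal to $S\sqrt{f_*}$, because either $\bar\tau_j\to\infty$ or $\bar e_j$ vanishes on the support of $f_*$. Given distinct $\eta,\eta'\to\eta_*$, put $n=|\eta-\eta'|^{-2}$ and obtain $\bar\eta$ from $\eta$ by adding $n^{-1/2}$ to each $r_j$. Two applications of (\ref{exp}) give
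\[
H^2(\eta,\eta')\sim\tfrac14(\xi-\xi')^\top I(\xi-\xi')+|r-r'|^2,
\]
which implies (\ref{bilip}).
\end{pf}

\section{Likelihood of general stable distributions}
Let $L_n(\theta)=\prod_{i=1}^nf_\theta(X_i)$ for an i.i.d.\ sample. We write
\[
\po(k;\lambda)=e^{-\lambda}\lambda^k/k!,\qquad D(k,\lambda)=2\{k\log(k/\lambda)-k+\lambda\},\qquad D(0,\lambda)=2\lambda,
\]
for the Poisson probability and the Poisson deviance.

\begin{thm}\label{thm:lik}
Let the true parameter be $\theta_n=(0,1,\alpha_n,\beta_n)\to\theta_*$, at any speed. There are random vectors $Z_n$, and counts $N_j$, $j\in J$, of the observations in certain half-lines, such that with $u=\sqrt n\{\xi(\theta)-\xi(\theta_n)\}$
\[
\sup_{\theta\in\Theta}\left|\frac{L_n(\theta)}{L_n(\theta_n)}-\exp\left(u^\top Z_n-\tfrac12u^\top Iu\right)\prod_{j\in J}\frac{\po(N_j;\lambda_j(\theta))}{\po(N_j;\lambda_j(\theta_n))}\right|\to0
\]
in probability. The law of $(N_j)_{j\in J}$ is within $o(1)$ in total variation of that of independent Poisson variables with means $\lambda_j(\theta_n)$. The conditional law of $Z_n$ given the counts converges weakly, in probability, to $N(0,I)$.
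\end{thm}

\begin{cor}\label{cor:mle}
Under the same conditions a maximum likelihood estimator $\hat\theta$ exists with probability tending to one, and
\[
\sqrt n\{\xi(\hat\theta)-\xi(\theta_n)\}=I^{-1}Z_n+o_P(1),\qquad\lambda_j(\hat\theta)^{1/2}=N_j^{1/2}+o_P(1),\quad j\in J .
\]
If $\alpha_n\to2$ and $\lambda=\lambda_+(\theta_n)+\lambda_-(\theta_n)$ stays away from $0$, then for arbitrary $\beta_n$
\begin{equation}\label{mlealpha}
\left(\frac n{4\Delta_n\log1/\Delta_n}\right)^{1/2}(\alpha_n-\hat\alpha)=\frac{N_++N_--\lambda}{\sqrt\lambda}+o_P(1).
\end{equation}
For $0<\Delta_n\to0$, the left side tends to $N(0,1)$ if and only if $n\Delta_n/\log n\to\infty$.
\end{cor}

We turn to the likelihood ratio statistics. Define
\[
T_n(\theta)=2\log\frac{\sup_\Theta L_n}{L_n(\theta)},\qquad
T_n^\alpha(\alpha)=2\log\frac{\sup_\Theta L_n}{\sup\{L_n(\theta'):\alpha'=\alpha\}},
\]
and similarly $T_n^\mu$, $T_n^\sigma$ and $T_n^\beta$. Put
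\[
\lambda_0=\lambda_0(n,\alpha)=\frac{n\Delta}{4\log(8/\Delta)},\qquad\lambda_0(n,2)=0 .
\]
Let $\Pi_+,\Pi_-,\Pi_0$ be Poisson variables with means $\lambda_+,\lambda_-,\lambda_0$. All variables in Table \ref{tbl:wilks} are independent.

\begin{thm}\label{thm:wilks}
For each row of Table \ref{tbl:wilks}, the L\'evy distance between the law under $\theta$ of the statistic, evaluated at the true value, and the law of the variable on the right tends to $0$ as $n\to\infty$, uniformly in $\theta\in\Theta_1$.
\end{thm}

\begin{table}[ht]
\caption{Uniform approximations of the likelihood ratio statistics}\label{tbl:wilks}
\begin{center}
\begin{tabular}{|c|l|}\hline
$T_n$&$\chi^2_2+D(\Pi_+,\lambda_+)+D(\Pi_-,\lambda_-)$\\
$T_n^\mu$, $T_n^\sigma$&$\chi_1^2$\\
$T_n^\alpha$&$D(\Pi_0,\lambda_0)$\\
$T_n^\beta$&$D(\Pi_+,\lambda_+)+D(\Pi_-,\lambda_-)-D(\Pi_++\Pi_-,\lambda_++\lambda_-)$\\ \hline
\end{tabular}
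\end{center}
\end{table}

A Poisson deviance tends to $\chi^2_1$ as the mean grows, so the classical theorem is the case $\lambda_\pm\to\infty$. The row of $\alpha$ contains no nuisance parameter, although $\beta$ is not identified at $\alpha=2$.

\begin{cor}\label{cor:ci}
Let $0<\gamma<1$. The following statements about coverage hold as $n\to\infty$.

{\rm(a)} Comparing $T_n(\theta)$ with the $1-\gamma$ quantile of its law in Table \ref{tbl:wilks} gives a set whose coverage tends to $1-\gamma$ uniformly on $\Theta_1$. The same holds for $\mu$ and for $\sigma$.

{\rm(b)} Let $d_\gamma(\lambda_0)$ be the $1-\gamma$ quantile of $D(\Pi_0,\lambda_0)$. For every $\epsilon>0$ the sets
\[
\{\alpha:T_n^\alpha(\alpha)\le d_\gamma(\lambda_0(n,\alpha))+\epsilon\},\qquad\{\beta:T_n^\beta(\beta)\le2\log(2/\gamma)\}
\]
have coverage at least $1-\gamma-o(1)$, uniformly on $\Theta_1$.

{\rm(c)} The smallest coverage over $\Theta_1$ of the $95\%$ set for $\alpha$ based on $\chi^2_1$ is eventually below $0.841$. For every $z>0$, that of the Wald interval $\hat\alpha\pm z\{4\hat\Delta|\log\hat\Delta|/n\}^{1/2}$ suggested by (\ref{matsui}) tends to $0$.
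\end{cor}

The proofs use two more lemmas, which are proved in Appendices C and D.

\begin{lem}\label{lem:cons}
If $\theta_n\to\theta_*$ is the true parameter and $O$ is a neighborhood of $\theta_*$, then $\sup_{\theta\notin O}L_n(\theta)/L_n(\theta_n)\to0$ in probability.
\end{lem}

\begin{lem}\label{lem:polar}
Let $y=(\sqrt{\lambda_+},\sqrt{\lambda_-})$. As $\Delta\to0$, uniformly in $n$ and $\beta$,
\[
|y|^2\sim\lambda_0,\qquad\partial y/\partial\log\Delta=y/2+o(|y|),
\]
and for $|\beta|<1$ the angle between $\partial y/\partial\beta$ and $y$ tends to $\pi/2$.
\end{lem}

We also use the elementary relations
\begin{equation}\label{dev}
\po(k;\lambda)=\po(k;k)e^{-D(k,\lambda)/2},\qquad D(k,\lambda)\ge2(\sqrt k-\sqrt\lambda)^2 .
\end{equation}
The functions $y\mapsto e^{-D(k,y^2)/2}$, $k\ge0$, are uniformly equicontinuous on $[0,\infty)$, since they approach $e^{-2(y-\sqrt k)^2}$ uniformly as $k\to\infty$. By Chernoff's bound, a Poisson or binomial deviance at the true parameter exceeds $x$ with probability at most $2e^{-x/2}$.

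\begin{pf}{Theorem \ref{thm:lik}}
Obtain $\bar\eta$ from the coordinates of $\theta_n$ by adding $n^{-1/2}$ to each $r_j$. Put $\bar f=f_{\bar\eta}>0$, $\bar p_j=\bar r_j^2$ and $\bar\lambda_j=n\bar p_j\ge1$. Until the last step the sample has density $\bar f$. For $h=(u,v)$ let
\[
R_n(h)=L_n(\bar\eta+h/\sqrt n)/L_n(\bar\eta),
\]
and let $p_j,\lambda_j$ refer to the point $\bar\eta+h/\sqrt n$.

\step{Approximation for bounded $h$}
Let $V_j$ be the half-line in the tail $j$ whose $\bar f$-probability is $\bar p_j$, and let $N_j$ count the observations in it. By Theorem \ref{thm:dens}(ii), $V_+$ eventually contains $((1+\delta)\bar\tau_+,\infty)$. On this set $\sqrt{\bar f}/\bar r_+-\bar e_+\to0$ in $L^2$. Since $\delta$ is arbitrary and both vectors below have norm one,
\begin{equation}\label{ind}
\|1_{V_j}\sqrt{\bar f}/\bar r_j-\bar e_j\|_2\to0 .
\end{equation}
Let $V_0$ be the complement of the $V_j$, and put $\bar p_0=1-\sum_J\bar p_j$ and $p_0=1-\sum_Jp_j$. Define $S_n=(S1_{|S|\le b_n}-a_n)1_{V_0}$, with the constant $a_n$ chosen so that $\int S_n\bar f=0$. If $b_n\to\infty$ slowly enough, then $b_n=o(n^{1/4})$ and $S_n\sqrt{\bar f}\to S\sqrt{f_*}$ in $L^2$. Consider the probability density
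\[
f_h^\circ=\bar f\left\{\frac{p_0}{\bar p_0}\left(1+\frac{u^\top S_n}{\sqrt n}\right)1_{V_0}+\sum_{j\in J}\frac{p_j}{\bar p_j}1_{V_j}\right\}.
\]
We have $p_0/\bar p_0=1+o(n^{-1/2})$, because $\bar r_j\to0$. By (\ref{ind}), $\sqrt{f_h^\circ}$ then has the same expansion (\ref{exp}) as the true root density. The Hellinger distance between the two densities is thus $o(n^{-1/2})$, and the total variation distance between their $n$-fold products tends to $0$.

In particular $R_n(h)-\prod_i(f_h^\circ/\bar f)(X_i)\to0$ in mean. Put $Z_n=n^{-1/2}\sum_iS_n(X_i)$. Taylor's formula gives
\begin{align*}
\sum_i\log\{1+u^\top S_n(X_i)/\sqrt n\}&=u^\top Z_n-\tfrac12u^\top Iu+o_P(1),\\
\Big(n-\sum_JN_j\Big)\log(p_0/\bar p_0)&=-\sum_J(\lambda_j-\bar\lambda_j)+o_P(1).
\end{align*}
Therefore, for every bounded sequence $h$,
\begin{equation}\label{point}
R_n(h)=\tilde R_n(h)+o_P(1),\qquad
\tilde R_n(h)=e^{u^\top Z_n-u^\top Iu/2}\prod_{j\in J}\frac{\po(N_j;\lambda_j)}{\po(N_j;\bar\lambda_j)} .
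\end{equation}

Under $f_h^\circ$ the counts are multinomial. The total variation distance between a binomial law with success probability $p$ and the Poisson law with the same mean is at most $p$ (Barbour and Hall (1984)). Applying this to $\sum_JN_j$, we see that the counts are asymptotically independent Poisson variables with means $\lambda_j$. Given the counts, $Z_n$ tends to $N(Iu,I)$ by Lindeberg's theorem. The same statements then hold under $\bar\eta+h/\sqrt n$.

\step{Uniformity in $h$}
Let $U=R_n^{1/6}$ and $y_j=\sqrt n\,r_j=\bar\lambda_j^{1/2}+v_j$. A partial derivative of $U$ is $U/6$ times a normalized sum of scores, and the weight $U^6$ changes the measure to that of $\bar\eta+h/\sqrt n$. Rosenthal's inequality states that $E|\sum_1^nY_i|^6\le C\{(nEY^2)^3+nEY^6\}$ for centered i.i.d.\ variables. With Lemma \ref{lem:der} it gives, on the whole box,
\[
EU^6=1,\qquad E|\partial_uU|^6\le C,\qquad E|\partial_{y_j}U|^6\le C(1+y_j^{-4}).
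\]
We replace $y_j$ by $\tilde y_j=y_j+y_j^{1/3}$. Then $E|\partial_{\tilde y_j}U|^6\le C$. In the four coordinates $(u,\tilde y)$ we cover the box by unit cubes $Q$ contained in it, with bounded overlap. On each of them $E\|U\|^6_{W^{1,6}(Q)}\le C$. Since $6>4$, Morrey's inequality bounds a H\"older norm of $U$ on $Q$. So $R_n$ is stochastically equicontinuous on bounded sets. The same is true of $\tilde R_n$, and hence (\ref{point}) holds uniformly on bounded sets.

By (\ref{bilip}), $EU(h)^3=(1-H^2/2)^n\le e^{-|h|^2/C}$. The Gagliardo--Nirenberg inequality
\[
\sup_QU\le C\|U\|_{L^3(Q)}^{1/5}\|U\|_{W^{1,6}(Q)}^{4/5}
\]
and H\"older's inequality give $E\sup_QU\le C\exp(-\inf_Q|h|^2/C)$. At most $Cb^4$ cubes meet $\{|h|\le b\}$ for $b\ge1$. Thus the supremum of $R_n$ over the part of the box with $|h|>b$ tends to $0$ in probability as $b\to\infty$, uniformly in large $n$. Lemma \ref{lem:cons} treats the complement of the box. The formula for $\tilde R_n$ makes sense on all of $\Theta$, and by (\ref{dev}) it is also uniformly small outside $\{|h|\le b\}$. Hence $\sup_\Theta|R_n-\tilde R_n|\to0$ in probability.

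\step{Return to $\theta_n$}
The true parameter corresponds to $h_0$ with $u=0$ and all $v_j=-1$. Take a subsequence on which every $\bar\lambda_j$ converges in $[1,\infty]$. Each factor of $\tilde R_n(h_0)$ converges to a Poisson or a Gaussian likelihood ratio, and the limit of the product has mean one. By Le Cam's first lemma the law of the sample under $\theta_n$ is contiguous to that under $\bar\eta$. The uniform approximation therefore holds under $\theta_n$. Since $P_{\theta_n}(R_n(h_0)\le\delta)\le\delta$ and $\sup\tilde R_n=O_P(1)$, we may divide it by its value at $h_0$. The limit laws under $\theta_n$ were found in the first step.
\end{pf}

\begin{pf}{Corollary \ref{cor:mle}}
Existence follows from Lemma \ref{lem:cons} and continuity. The approximating function of Theorem \ref{thm:lik} has its maximum, which is at least $1$, at $u=I^{-1}Z_n$ and $\lambda_j=N_j$. By (\ref{dev}) this maximum is well separated in the coordinates $(u,\sqrt{\lambda_j})$. This gives the first display.

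Now let $\alpha_*=2$. By Lemma \ref{lem:polar}, $\log\Delta$ as a function of $y$ has the gradient $2y/|y|^2+o(1/|y|)$. We integrate it from the true value of $y$ to the estimate $\hat y$, which is at distance $O_P(1)$. The result is $\hat\Delta/\Delta_n=|\hat y|^2/\lambda+o_P(\lambda^{-1/2})$; when $\hat y\to0$ both sides tend to $0$. Since $|\hat y|^2=N_++N_-+o_P(\sqrt\lambda)$ and $\lambda\sim\lambda_0$, we obtain (\ref{mlealpha}).

The right side of (\ref{mlealpha}) is asymptotically normal exactly when $\lambda\to\infty$, that is, when $n\Delta_n/\log n\to\infty$. If $\lambda\to0$ along a subsequence, the left side is at least $-o(1)$, because $\hat\alpha\le2$. So it is not asymptotically normal in that case either.
\end{pf}

\begin{pf}{Theorem \ref{thm:wilks}}
The laws in question do not depend on $(\mu,\sigma)$. By compactness it is enough to consider $\theta_n\to\theta_*$ as in Theorem \ref{thm:lik}, and we may pass to further subsequences. All suprema are over sets containing $\theta_n$. Up to $o_P(1)$ we may therefore compute each statistic from the approximating function.

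\step{The statistic $T_n$}
We get $Z_n^\top I^{-1}Z_n+\sum_JD(N_j,\lambda_j)$, and the first term tends to $\chi^2_{4-|J|}$. For $j\notin J$ we have $\lambda_j\to\infty$, so $D(\Pi_j,\lambda_j)$ tends to $\chi^2_1$. This agrees with the table.

\step{A component of $\xi$}
The Poisson factors cancel and the limit is $\chi^2_1$. This agrees with the table. Indeed, if $\alpha$ is a component of $\xi$, then $\lambda_0\to\infty$. If $\beta$ is one, then $\lambda_\pm\to\infty$, and given $\Pi_++\Pi_-$ the last row is a binomial deviance, which tends to $\chi^2_1$.

\step{The statistic $T_n^\beta$ for $J=\{j\}$}
For fixed $\beta$, (\ref{M}) gives $|\partial r_j/\partial\alpha|\le Cr_j\ell_j\to0$. The constraint $\beta=\beta_n$ thus leaves $u$ free, and for bounded $u$ it fixes $\sqrt{\lambda_j}$ up to $o(1)$. Hence $T_n^\beta=D(N_j,\lambda_j)+o_P(1)$. In the table the other two terms cancel asymptotically, because $\lambda_{-j}\to\infty$ and $\lambda_j/\lambda_{-j}\to0$.

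\step{The statistics $T_n^\alpha$ and $T_n^\beta$ for $\alpha_*=2$}
The constraints leave $u$ free and restrict $y$ to a curve through the true value $y_n$. If $y_n\to0$, both counts vanish with probability tending to one. Then both statistics and both entries of the table tend to $0$.

Let $|y_n|$ stay away from $0$. By (\ref{dev}) only a ball of large fixed radius about $y_n$ matters. The curve $\alpha=\alpha_n$ runs monotonically from one axis to the other. By Lemma \ref{lem:polar} it is locally within Hausdorff distance $o(1)$ of the quarter circle $|y|=|y_n|$. On the curve $\beta=\beta_n$ the radius increases from $0$, and the polar angle changes by $o(1)$ times the change of $\log|y|$. This curve is therefore locally within $o(1)$ of the ray through $y_n$. By equicontinuity we may maximize over the circle and over the ray. This gives
\begin{align*}
T_n^\alpha&=D(N_++N_-,\lambda_++\lambda_-)+o_P(1),\\
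T_n^\beta&=D(N_+,\lambda_+)+D(N_-,\lambda_-)-D(N_++N_-,\lambda_++\lambda_-)+o_P(1).
\end{align*}
Since $\lambda_++\lambda_-\sim\lambda_0$, the proof is complete.
\end{pf}

\begin{pf}{Corollary \ref{cor:ci}}
The distribution functions in the first two rows of the table are uniformly equicontinuous, which gives (a). Part (b) follows from the definition of the L\'evy distance and the bound $2e^{-x/2}$ for the binomial deviance.

For (c) choose $\alpha_n$ with $\lambda_0\to1.93$. The $\chi^2_1$ quantile is $3.841\ldots$. The deviance $D(k,1.93)$ is below it for $1\le k\le5$ and strictly above it for all other $k$. So the coverage tends to $\sum_{k=1}^5\po(k;1.93)=0.8406\ldots$. Next let $\lambda_0\to\lambda\in(0,\infty)$. When both counts vanish, (\ref{mlealpha}) gives $\hat\Delta=o_P(\Delta_n)$. The Wald interval then has length $o_P(\Delta_n)$ and misses $\alpha_n$. Its limiting coverage is at most $1-e^{-\lambda}$, and $\lambda$ is arbitrarily small.
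\end{pf}

\section{Asymptotic equivalence of stable experiments}
Two sequences of experiments with parameter sets $\Theta_n$ are {\em asymptotically equivalent} if there are Markov kernels, not depending on $\theta$, which carry each into the other with a total variation error tending to $0$ uniformly on $\Theta_n$. Every decision problem with bounded loss then has asymptotically the same attainable risks in both.

\begin{thm}\label{thm:equiv}
Let $\delta_n\to0$ at any speed. A stable sample of size $n$ with $\theta\in\Theta_n\subset\Theta_1$ is asymptotically equivalent to the following observations.

{\rm(a)} If $\Theta_n=\{\alpha\ge2-\delta_n\}$: a sample of size $n$ from $N(\mu,2\sigma^2)$ and two Poisson variables with means $\lambda_+$ and $\lambda_-$, all independent.

{\rm(b)} If $\Theta_n=\{\alpha\le\alpha_2,\ \beta\le-1+\delta_n\}$ with fixed $\alpha_2<2$: a sample of size $n$ from the stable law $(\mu,\sigma,\alpha,-1)$ and an independent Poisson variable with mean $\lambda_+$. The case of $\beta$ near $1$ is symmetric.

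{\rm(c)} If $\inf_{\Theta_n}\min(\lambda_+,\lambda_-)\to\infty$ and $(\mu,\sigma)$ stays in a compact set: the Gaussian white noise $dY(x)=2\sqrt{f_\theta(x)}\,dx+n^{-1/2}dW(x)$.
\end{thm}

In (a) the parameters $\mu$, $\sigma$ and $\beta$ are unrestricted. So, whatever method is used, a nearly normal sample is worth about $\lambda_0$ tosses of a coin with success probability $(1+\beta)/2$ for inference on a fixed $\beta\in(-1,1)$. Similarly, the best power of a test of normality at level $\gamma$ is $1-(1-\gamma)e^{-\lambda_0}+o(1)$.

\begin{pf}{Theorem \ref{thm:equiv}}
Let $P_\theta$ and $Q_\theta$ be the laws in the two experiments, and give $\Theta_n$ the metric $\rho=\sqrt nH$.

\step{Local equivalence}
Fix $b>0$. We claim that the experiments restricted to a $\rho$-ball of radius $2b$ are asymptotically equivalent, uniformly in its center. By affine invariance and compactness we may assume that the centers are $\theta_n\to\theta_*$ as in Theorem \ref{thm:lik}, and that each $\bar\lambda_j$ converges in $[1,\infty]$. By (\ref{bilip}) the ball corresponds to a bounded set of $h$.

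Take finitely many convergent sequences $h$. By (\ref{point}), the likelihood ratios of $P$ with respect to $\bar\eta$ converge jointly in law, and the limits have mean one. Those of $Q$ have the same limits. In (a) and (b) the Poisson factors are exact, and the Gaussian factor comes from Theorem \ref{thm:lik} applied on the boundary. In (c) all $\bar\lambda_j\to\infty$. Both limits are then the Gaussian shift with information $u^\top Iu+4|v|^2$, where for $Q$ we use (\ref{exp}).

For a finite parameter set, such convergence of likelihood ratios implies asymptotic equivalence (Le Cam (1986), Chapters 3 and 6). Both $P$ and $Q$ are Lipschitz in $h$ for the total variation distance, uniformly in $n$. This follows from (\ref{bilip}) and from the fact that two Poisson laws are at Hellinger distance at most $|\sqrt\lambda-\sqrt{\lambda'}|$. Approximating the ball by finite nets proves the claim.

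\step{Preliminary estimators}
Each experiment has an estimator $\tilde\theta\in\Theta_n$ with $\rho(\tilde\theta,\theta)=O_P(1)$ uniformly. For $P$ use Corollary \ref{cor:mle} and (\ref{bilip}). For $Q$ in (a) and (b) estimate $\xi$ from the sample in the same way, and estimate $r_j$ by $(\Pi_j/n)^{1/2}$. In these cases we then pass to an almost nearest point of $\Theta_n$. In (c) maximize the likelihood over a maximal $1$-separated subset of $\Theta_n$. By (\ref{bilip}) and compactness, this set has $O(s^4)$ points within distance $s\ge1$ of $\theta$. A point at distance $s$ is preferred to the nearest point with probability at most $Ce^{-s^2/C}$, so a union bound applies.

\step{Gluing}
Let $\{\theta_k\}$ be a maximal $b$-separated subset of $\Theta_n$. Put
\[
\varphi_k(\theta)=\max\{2b-\rho(\theta,\theta_k),0\},\qquad\omega_k=\varphi_k\Big/\sum_l\varphi_l .
\]
The denominator is at least $b$. For large $n$ at most $C$ of the $\varphi_k$ are positive at any point, with $C$ independent of $b$. This follows from (\ref{bilip}), since finitely many boxes and their affine images cover $\Theta_1$. Hence $\sum_k|\omega_k(\theta)-\omega_k(\theta')|\le C\rho(\theta,\theta')/b$.

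Let $\mathcal K_k$ be the kernel of the first step for the ball about $\theta_k$. Given the data, choose $k$ with probability $\omega_k(\tilde\theta)$ and apply $\mathcal K_k$. The resulting kernel $\mathcal K$ satisfies
\[
\|\mathcal KP_\theta-Q_\theta\|\le E_\theta\min\{2,C\rho(\tilde\theta,\theta)/b\}+\sum_k\omega_k(\theta)\|\mathcal K_kP_\theta-Q_\theta\| .
\]
The sum tends to $0$ uniformly as $n\to\infty$, and the first term is uniformly small for large $b$. The same argument applies with $P$ and $Q$ interchanged.
\end{pf}

\appendix
\section{Proof of Lemma \ref{lem:f}}
For $m\ge0$ we have $|t^m(\log\Phi)^{(m)}(t)|\le C(1+t^2)$. This is uniform near $\alpha=1$, where the pole of the tangent is cancelled by $|t|^\alpha-|t|$. Since $|\Phi(t)|=e^{-|t|^\alpha}$, both $t^m\Phi$ and $(t^m\Phi)^{(m)}$ are bounded in $L^1$. Therefore
\begin{equation}\label{symbol}
(1+|x|)^m|f^{(m)}(x)|\le C_m,\qquad m\ge0 .
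\end{equation}
The standard laws form a compact family, so they are tight. Thus $f(x_0)\ge C^{-1}$. As $f'$ is bounded, a fixed mass lies near $x_0$, and tightness gives $|x_0|\le C$.

For independent copies $X,X'$ the difference has the characteristic function $e^{-2|t|^\alpha}$. The truncation inequality gives $P(|X-X'|>x)\le Cx^{-\alpha}$. By tightness $P(|X|>x)\le Cx^{-\alpha}$, and unimodality gives $f\le Cw$.

Next write $X=X_1+X_2$, where $X_2$ is the compound Poisson sum of the positive jumps larger than $1$. Its intensity is bounded and the laws of $X_1$ are tight. Keeping only the event of exactly one such jump, we get $f(x)\ge C^{-1}c_+w(x)$ for $x\ge C$. Monotonicity extends this to $x\ge x_0$. The side $-$ is symmetric.

Finally, given $x$, put $\varphi(s)=f(x\pm(1+|x|)s)$ on $[0,1]$, with the sign pointing away from the mode. Then $0\le\varphi\le f(x)$, and $|\varphi^{(m)}|\le C_m$ by (\ref{symbol}). The Landau--Kolmogorov inequality
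\[
\|\varphi^{(k)}\|_\infty\le C\|\varphi\|_\infty^{1-k/m}\left(\|\varphi\|_\infty+\|\varphi^{(m)}\|_\infty\right)^{k/m}
\]
with $m>3/\epsilon$ proves the last assertion.\hfill$\Box$

\section{Proof of Lemma \ref{lem:q}}
Take $j=+$. By Taylor's formula, the part $y\le1$ of $q_+(x)$ or $\tilde q_+(x)$ is at most $C\sup_{[x-1,x]}|f'''|$. For $x\le x_0$ we have $f(x-y)\le f(x)$. Lemma \ref{lem:f} then gives $|q_+|+|\tilde q_+|\le Cf^{1-\epsilon}$. This proves (b), and (c) on the side $-$.

Lemma \ref{lem:f} also gives $|f^{(k)}|\le C(1+|x|)^{-1/2}w$ for $k=1,2,3$. Splitting the integral over $y>1$ at $|x|/2$, we obtain $|q_+|\le Cw$ and $|\tilde q_+|\le Cw\log(2+|x|)$ on $\R$. On the side $+$ it follows that
\[
c_+(\ell_+|q_+|+|\tilde q_+|)\le Cc_+w\log\frac8{c_+w}\le C(c_+w)^{1-\epsilon}\le Cf^{1-\epsilon}.
\]

As $x\to\infty$, we have $|f(x-y)-f(x)|\le Cw(x)\min(1,yx^{-1/2})$ for $1\le y\le x/2$. Hence
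\[
q_+(x)=E\{(x-X)^{-1-\alpha};X\le x/2\}+o(w(x)).
\]
By tightness this is $x^{-1-\alpha}(1+o(1))$, uniformly in the parameters.\hfill$\Box$

\section{Proof of Lemma \ref{lem:cons}}
This is Wald's consistency argument for a triangular array. Since $f\log^2f\le Cf^{1-\epsilon}$, Chebyshev's inequality and dominated convergence give $n^{-1}\log L_n(\theta_n)\to m_*=\int f_*\log f_*$ in probability.

The empirical distribution function converges uniformly to that of $f_*$. So there is $\delta>0$ such that, with probability tending to one, no interval of length $2\delta$ contains more than the fraction $\alpha_0/(2+2\alpha_0)$ of the sample. By Lemma \ref{lem:f},
\[
\log f_\theta(x)\le C+\alpha_0\log\sigma-(1+\alpha_0)\log(\sigma+|x-\mu|).
\]
Hence $n^{-1}\log L_n(\theta)$ is at most $C+\frac12\alpha_0\log\sigma$ for $\sigma\le1$, and always at most $C-\log\sigma$. For $\sigma$ in a compact set the bound tends to $-\infty$ as $|\mu|\to\infty$, because half of the sample lies in a fixed interval. We may thus restrict $\theta$ to a compact set.

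Let $\theta\ne\theta_*$. By Jensen's inequality and monotone convergence, there are a compact neighborhood $O'$ of $\theta$ and a number $a$ such that the bounded function $\max(-a,\sup_{\theta'\in O'}\log f_{\theta'})$ has $f_*$-mean less than $m_*$. Its sample average converges to that mean, since $f_{\theta_n}\to f_*$ in $L^1$. A finite covering completes the proof.\hfill$\Box$

\section{Proof of Lemma \ref{lem:polar}}
We have $c_\pm\sim(1\pm\beta)\Delta$. Also $M(\alpha,\ell)\sim8\log1/\Delta$ when $\ell=\log1/\Delta+O(1)$, and $M$ increases in $\ell$. Hence $\lambda_\pm/\lambda_0=(1\pm\beta)/2+o(1)$ uniformly, which is the first assertion.

For fixed $\alpha$, $p_+$ and $p_-$ are the same function of $c_+$ and $c_-$. By (\ref{M}), $\partial\log p_j/\partial\log c_j=1+o(1)$. Therefore, for $|\beta|<1$,
\begin{equation}\label{ratio}
\log(c_+/c_-)=(2+o(1))\log(y_+/y_-).
\end{equation}
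When only $\beta$ varies, $dc_-=-dc_+$, and so
\[
-\frac{dy_-}{dy_+}=(1+o(1))\frac{y_-c_+}{y_+c_-}=(1+o(1))\left(\frac{y_+}{y_-}\right)^{1+o(1)} .
\]
This proves the assertion on the angle, whether $y_+/y_-$ tends to $0$, to $\infty$ or to a positive limit.

When only $\alpha$ varies, (\ref{M}) gives $\partial y_j/\partial\log\Delta=y_j\{1/2+o(1)+O(\Delta\ell_j)\}$ for each $y_j>0$. By (\ref{ratio}), $\ell_j\le C\log1/\Delta+C\log(|y|/y_j)$. Thus $\Delta\ell_jy_j\le C|y|\Delta\log1/\Delta=o(|y|)$.\hfill$\Box$

\end{document}
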